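# Learning Large-Margin Set-Valued Classifiers with Boundedly Many Labels in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convex relaxation of a set-valued support vector machine can overstate the number of labels by a factor of order $B$, the norm of the scores. This article removes that factor at quasi-polynomial cost. Suppose that the regions where the class probabilities exceed known thresholds $t_j$ are represented with unit margin by kernel scores of norm at most $B$, which accept at most $m$ of the $k$ labels at any point. A one-pass algorithm then returns a classifier that never predicts more than $m$ labels and, with high probability, misses class $j$ at rate at most $(t_j+\epsilon)/\pi_j$, where $\pi_j$ is the class prior. Its sample size and running time are $\exp\{O(m\log(2m)\log^2B)\}$ times a polynomial in $k^m$ and $1/\epsilon$.

For convex kernel programs, and for algorithms that see only contrasts between class means, the exponent $\log^2B$ is optimal already for separable data with $m=2$. At polynomial cost these methods cannot guarantee fewer than $B^{1-o(1)}$ labels. If only the average number of labels is bounded, their cost is exponential in a power of $B$. For all statistical query algorithms, the exponent must grow linearly with $m$.

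**KEYWORDS:** Acceptance region learning; Kernel methods; List learning; Rational approximation; Set-valued classification

## 1. Introduction

An image may show two objects, and a set of symptoms may fit two diseases, while the training data record only one label. A classifier for such data should return a short list that contains the recorded label. Lei (2014) and Sadinle, Lei, and Wasserman (2019) formalized this goal: bound the noncoverage rate of each class and minimize the ambiguity, that is, the expected length of the list.

Wang and Qiao (2022) proposed to learn these lists directly with a support vector machine (SVM), so that no accurate estimate of the class probabilities is needed. Their guarantees concern the global minimizer of a truncated hinge loss. Their algorithm is a local method, and need not find that minimizer. The ordinary hinge loss can be minimized efficiently, but it charges up to $B+1$ for one extra label when the scores have norm $B$. If a perfect classifier with two labels exists, the convex program promises only about $B$ labels. The question is how much computation it takes to get two.

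The distribution-free routes known to us are expensive. Polynomial approximation of the sign function takes time exponential in roughly $B$ (Shalev-Shwartz, Shamir, and Sridharan 2011). For one-sided errors the exponent can be lowered to roughly $\sqrt B$ (Kanade and Thaler 2014). The polynomial-time methods of Long and Servedio (2011) and Birnbaum and Shalev-Shwartz (2012) improve the factor $B$ only logarithmically. All of these would treat one acceptance region at a time.

In this article, we show that learning the regions jointly reduces the cost to $\exp\{O(\log^2B)\}$, provided that the number of labels is bounded by a constant $m$ at every point. No two classes need be separable from each other. However, among any $m+1$ labels at least one is rejected. This fact has a certificate of degree $O(\log B)$, although the rejected label itself is never observed. We obtain three results.

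1. One pass through the data gives at most $m$ labels, with a noncoverage bound for each class. Label noise is allowed, and nothing is assumed about the distribution of the features (Theorem 1). For separable data a convex program suffices (Theorem 2).
2. No choice of kernel does better. With two labels per point, $B^{1-\gamma}$ classes can have kernel means that agree to superpolynomial accuracy, for any fixed $\gamma>0$ (Theorem 3).
3. Every statistical query algorithm needs an exponent that grows linearly with $m$ (Theorem 4).

Our benchmark is the largest list length. It equals the ambiguity when all lists have the same length, and exceeds it otherwise. The exponential-time methods above can match the average length, and Theorem 3 shows that kernel methods must pay exponentially for this.

Several tools are borrowed. Clearing the denominators of Newman's (1964) rational approximation is due to Beigel, Reingold, and Spielman (1995). Klivans and Servedio (2008) used it to learn intersections of large-margin halfspaces, and Beygelzimer et al. (2019) used it for bandit classification. These are the closest precedents for our upper bound. Inverse-distance weights come from work on Massart noise (Diakonikolas, Gouleakis, and Tzamos 2019; Chen et al. 2020). Fitting residuals on regions defined by the current estimate follows Kalai (2007) and Hébert-Johnson et al. (2018).

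In the lower bound, averaging a kernel over rotations follows Daniely, Linial, and Shalev-Shwartz (2014). The case of three classes is closely related to degree bounds for the intersection of two halfspaces (Minsky and Papert 1969; O'Donnell and Servedio 2010; Sherstov 2013). The new ingredient there is a moment construction that accommodates almost $B$ classes with only two positive scores.

Section 2 states the model, Section 3 gives the algorithms, and Section 4 gives the guarantees and lower bounds. Section 5 concludes. The proofs follow in the supplementary materials.

## 2. Background

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,k\}$. Write $\eta_j(x)=\mathsf P(Y=j\mid X=x)$ and $\pi_j=\mathsf P(Y=j)>0$. Let $\mathsf P_j$ and $\mathsf E_j$ denote probability and expectation given $Y=j$. A set-valued classifier $\phi$ has acceptance regions $C_j=\{x:j\in\phi(x)\}$, noncoverage rates $\mathsf P_j(j\notin\phi(X))$ and ambiguity $\mathsf E|\phi(X)|$. The least ambiguous classifier at given noncoverage rates thresholds each $\eta_j$ at some level $t_j$ (Sadinle, Lei, and Wasserman 2019).

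Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_K$. Fix $B\ge2$ and $1\le m<k$. A *score of norm at most $B$* is a function $f=b+h$ with $b\in\mathbb R$, $h\in\mathcal H_K$ and $|b|+\|h\|\le B$. In particular $|f|\le B$.

**Assumption 1.** For known thresholds $t_j\in[0,1)$, there are scores $f_1,\dots,f_k$ of norm at most $B$ such that, almost surely,

(a) $f_j(X)\ge1$ if $\eta_j(X)>t_j$, and $f_j(X)\le-1$ if $\eta_j(X)<t_j$;

(b) at most $m$ labels have $f_j(X)>-1$.

Part (a) holds when the population minimizer $\boldsymbol f^*$ in Theorem 1 of Wang and Qiao (2022) lies in the kernel space. In their notation, take $f_j=2(\langle\boldsymbol f^*,\boldsymbol w_j\rangle+\varepsilon)+1$. Part (b) then says that at most $m$ Bayes acceptance regions overlap. The functions $\eta_j$ are otherwise arbitrary.

**Example 1 (Separable data).** If every $t_j=0$, part (a) just says that $f_Y(X)\ge1$. The recorded label may be chosen in any way among the labels accepted with a margin. For $m=1$ this is ordinary large-margin classification. For $m\ge2$, the hinge objective $\mathsf E\sum_{j\ne Y}(1+f_j)_+$ of these scores can be as large as $(m-1)(B+1)$.

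**Example 2 (Label noise).** Start from Example 1 and, with probability $\alpha$, replace the label by an independent draw from $(\pi_1,\dots,\pi_k)$. Assumption 1 holds with $t_j=\alpha\pi_j$.

## 3. Set-Valued Classification by Label Elimination

### 3.1. Formulation

Consider separable data first. For each set $J$ of $m+1$ labels, we look for functions $g^J_j$, $j\in J$, in the space of a kernel $K_*$, such that

$$\sum_{j\in J}g^J_j=0,\qquad \|g^J_j\|\le2\Lambda,\qquad g^J_{y_i}(x_i)\ge1\ \text{ whenever }y_i\in J. \tag{1}$$

By the representer theorem, this is a finite-dimensional convex problem. Define

$$\widehat C_j=\bigcap_{J\ni j}\{x:g^J_j(x)>0\}. \tag{2}$$

Numbers that sum to zero cannot all be positive, so no point lies in $m+1$ of these regions. The bound on the list length is thus built in, and no surrogate for the ambiguity is needed. It remains to choose $K_*$ and $\Lambda$ so that (1) is feasible.

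### 3.2. Choice of Kernel

Put $\ell=\lceil\log_2B\rceil$, $s=\lceil\log_9\{8(m+1)\}\rceil$ and $D=2s\ell(m+1)$. Define

$$K_*=\Big(\frac{1+K}{2}\Big)^D,\qquad \Lambda=8(m+1)2^{m+1}(3B)^D.$$

Then $K_*(x,x)\le1$ and $\log\Lambda=O(m\log(2m)\log^2B)$.

**Lemma 1.** Let $f_j$, $j\in J$, be $m+1$ scores of norm at most $B$. There are $T^J_j\in\mathcal H_{K_*}$ of norm at most $\Lambda$ such that

(i) $T^J_j\ge1$ where $f_j\ge1$, and $T^J_j\le0$ where $f_j\le-1$;

(ii) $\sum_{j\in J}T^J_j\le-1$ where $\min_{j\in J}f_j\le-1$.

### 3.3. Implementation with Label Noise

When $t_j>0$, the sets $J$ cannot be handled separately, because their errors would add up in (2). We coordinate them through a working vector $v(x)\in[0,1]^k$.

Fix $\delta>0$. For $v\in[0,1]^k$, let $A(v)=\{j:v_j\ge t_j+\delta\}$. Let $J(v)$ consist of the $m+1$ smallest labels in $A(v)$ if $|A(v)|>m$, and be empty otherwise. For $j\in A(v)$, define the weight $\omega_j(v)=\delta/(v_j-t_j)\le1$. Set

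$$\kappa_j(x,v;x',v')=\begin{cases}1,& j\notin A(v)\cup A(v'),\\ \omega_j(v)\,\omega_j(v')\,K_*(x,x'),& j\in J(v)=J(v'),\\ 0,&\text{otherwise.}\end{cases}$$

**Algorithm 1.** Let $\lambda=(kn)^{-1/2}$, and let clip denote projection onto $[0,1]$.

1. Set $v^0\equiv0$.
2. For $i=1,\dots,n$, put $u^i=v^{i-1}(X_i)$ and define
$$v^i_j(x)=\operatorname{clip}\Big[v^{i-1}_j(x)+\lambda\big(\mathbb 1\{Y_i=j\}-u^i_j\big)\,\kappa_j\big(X_i,u^i;x,v^{i-1}(x)\big)\Big].$$
3. Draw $I$ uniformly from $\{0,\dots,n-1\}$. Return $\widehat\phi(x)=A(v^I(x))$, keeping only its $m$ smallest labels if it has more.

Only the triples $(X_i,Y_i,u^i)$ are stored. Training takes $O(kn^2)$ arithmetic operations and evaluations of $K_*$, and a prediction takes $O(kn)$. The vector $v$ need not approach $\eta$. For example, $v_j(x)$ is not updated while $j$ belongs to a list of length at most $m$.

### 3.4. Relation with List Learning and Top-$m$ Classification

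Example 1 is an instance of realizable list learning, whose statistical learnability was characterized by Charikar and Pabbaraju (2023). Our concern is its computational cost. Lapin, Hein, and Schiele (2015) and Yang and Koyejo (2020) study surrogate losses for rules that report the $m$ highest scores. Remark 1 extends (1) to such rules. For two classes, Kalan, Deng, and Hamidi (2026) give minimax rates for the ambiguity and optimization guarantees for a convex surrogate of it. The results below bound the actual number of labels.

## 4. Theoretical Studies

### 4.1. Finite-Sample Guarantees

**Theorem 1.** Let Assumption 1 hold, and let $\epsilon,\zeta\in(0,1)$. Run Algorithm 1 with $\delta=\epsilon/3$ on

$$n\ge k^{2m+3}\Lambda^4\delta^{-8}\zeta^{-2}$$

independent observations. Then $|\widehat\phi(x)|\le m$ for every $x$. With probability at least $1-\zeta$, simultaneously for all $j$,

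$$\mathsf P\big(Y=j,\ j\notin\widehat\phi(X)\big)\le t_j\,\mathsf P\big(j\notin\widehat\phi(X)\big)+\epsilon. \tag{3}$$

In particular, the noncoverage rate of class $j$ is at most $(t_j+\epsilon)/\pi_j$.

For fixed $m$, the cost is $B^{O(\log B)}$ times a polynomial in $k$, $1/\epsilon$ and $1/\zeta$. The dimension enters only through kernel evaluations. The noncoverage rate is at most $\epsilon/\pi_j$ in Example 1 and at most $\alpha+\epsilon/\pi_j$ in Example 2.

In general the Bayes noncoverage rate can be smaller than $t_j/\pi_j$, and Theorem 1 does not attain it. The same gap occurs for binary halfspaces with Massart noise, where polynomial-time statistical query algorithms cannot close it (Diakonikolas and Kane 2022; Nasser and Tiegel 2022).

**Theorem 2.** Let Assumption 1 hold with every $t_j=0$, and draw $n_j$ independent observations from each $\mathsf P_j$. Almost surely, (1) is feasible for every $J$. With probability at least $1-\zeta$, every choice of solutions gives regions (2) that satisfy

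$$1-\mathsf P_j(\widehat C_j)\le\binom{k-1}{m}\frac{4\Lambda+\sqrt{\log(k/\zeta)/2}}{\sqrt{n_j}},\qquad j=1,\dots,k.$$

**Remark 1.** Suppose instead that the scores have norm at most $B$ and that $f_Y(X)$ almost surely exceeds the $(m+1)$st largest score by at least 1. Theorem 2 remains true with some $D=O(m^3\log B)$ and $\log\Lambda=O(m^3\log^2B)$.

### 4.2. Lower Bounds

We next ask whether another kernel or another convex loss could be cheaper. Let $\mathsf P_1,\dots,\mathsf P_k$ be distributions on the unit sphere of $\mathbb R^p$, with equal priors. Rotate them all by a uniformly random orthogonal matrix $U$, and write $\mathsf E^U_j$ for the resulting expectations. Rotation preserves Assumption 1 for the linear kernel.

**Definition 1.** The classes are *$\Delta$-indistinguishable* if every continuous kernel $K'$ on the sphere with $K'(x,x)\le1$ satisfies

$$\mathsf E_U\sum_{j=1}^k\big\|\mathsf E^U_jK'(X,\cdot)-\mathsf E^U_1K'(X,\cdot)\big\|^2_{\mathcal H_{K'}}\le\Delta^2.$$

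**Theorem 3.** There is an absolute constant $c>0$ with the following property. Fix $k\ge3$ in case (i), or $\gamma\in(0,1)$ in cases (ii) and (iii). For all large $B$, there are $k$ classes in dimension $p\le B^3$ that are $\Delta$-indistinguishable and have affine scores of norm at most $B$ with $f_Y(X)\ge1$, as follows.

| Case | $k$ | Labels with $f_j(X)>-1$ | $\log(1/\Delta)$ |
|---|---|---|---|
| (i) | fixed | at most 2 | $c\log^2B/\log k$ |
| (ii) | $\lfloor B^{1-\gamma}\rfloor$ | at most 2 | $c\gamma^2\log^2B/\log\log B$ |
| (iii) | $\lfloor B^{1-\gamma}\rfloor$ | at most $1+B^{-\gamma/10}$ on average | $B^{\gamma/3}$ |

A *contrast query* with tolerance $\tau$ submits a measurable function $|\varphi|\le1$ and receives each $\mathsf E^U_j\varphi-\mathsf E^U_1\varphi$ up to an arbitrary error of at most $\tau$.

**Corollary 1.** Suppose that the classes are $\Delta$-indistinguishable.

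(a) For every $K'$ as above, some rotation has the following property. Let $\boldsymbol g=\boldsymbol b+\boldsymbol h$ be any vector of scores with $\sum_l\|h_l\|_{\mathcal H_{K'}}^2\le V^2$. Then there is a constant vector $\boldsymbol c$ with

$$L(\boldsymbol c)\le\mathsf E^U_jL(\boldsymbol g(X))+V\Delta$$

for every class $j$ and every convex 1-Lipschitz loss $L$.

(b) Let an algorithm access the distribution only through $q$ contrast queries with tolerance $\tau$, and return arbitrary measurable regions. There are valid answers for which, with probability at least $1-(q+k)\Delta^2/\tau^2$, its ambiguity is at least $\sum_j(1-\alpha_j)-2k\tau$. Here the $\alpha_j$ are its noncoverage rates.

Part (a) covers every population program whose objective and constraints are class-conditional expectations of such losses, with a bound or penalty on the norm of $\boldsymbol h$. A constant matches each term of the program to within $V\Delta$. Yet a constant prediction that covers any part of every class contains all $k$ labels. So a nontrivial guarantee for all solutions accurate to $\tau$ requires $V/\tau\ge1/\Delta$.

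In this sense, case (i) shows that the exponent $\log^2B$ in Theorem 2 is optimal for $m=2$. Case (ii) exhibits a jump: polynomial cost cannot guarantee fewer than $B^{1-o(1)}$ labels, while cost $B^{O(\log B)}$ gives two. Case (iii) shows that Assumption 1(b) cannot be replaced by a bound on the average.

The last bound holds for all statistical query algorithms (Kearns 1998). These may request $\mathsf E\varphi(X,Y)$ to tolerance $\tau$ for any $|\varphi|\le1$.

**Theorem 4.** Let $B\ge100m^4$ and $k=m+1$. There is a finite family of distributions satisfying Assumption 1, with a common quadratic kernel and every $t_j=0$, for which the following holds. Run any algorithm making $q$ statistical queries on a uniformly chosen member. For suitable valid answers, the probability that it achieves both

$$\mathsf E|\widehat\phi(X)|\le m\qquad\text{and}\qquad\mathsf P\big(Y\notin\widehat\phi(X)\big)<\frac1{m+2}-\tau$$

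is at most $(q+1)\tau^{-2}B^{-m/2}$.

## 5. Conclusion

A large-margin set-valued classifier with boundedly many labels can be learned in quasi-polynomial time, without lengthening its longest list and with the class-specific guarantee (3). The gain comes from a property that no single acceptance region reveals: too many regions never meet. For convex kernel programs, the cost with two labels is $B^{\Theta(\log B)}$.

The sample sizes are worst-case bounds, and we make no claim about practical performance. The lower bound for $m=2$ does not cover methods that build their features from the data. Whether such methods can attain two labels in polynomial time is not settled here.

## Supplementary Materials

### S.1. Proof of Lemma 1

Define

$$F(u)=\prod_{i=0}^{\ell-1}(1+2^{-i}u)^s,\qquad \rho(u)=\frac{F(-u)^2}{F(u)^2+F(-u)^2}.$$

For $u\ge0$ we have $F(u)\ge1$ and $|F(-u)|\le F(u)$, factor by factor. So the denominator of $\rho$ is always at least 1, and $\rho(u)\ge1/2$ for $u\le0$. If $1\le u\le B$, some $i<\ell$ has $1\le2^{-i}u\le2$, and then $|1-2^{-i}u|/(1+2^{-i}u)\le1/3$. Hence $\rho(u)\le9^{-s}$ on $[1,B]$.

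Let $\theta=1/\{4(m+1)\}$, so that $9^{-s}\le\theta/2$. Put

$$Q=\prod_{i\in J}\{F(f_i)^2+F(-f_i)^2\}\ge1,\qquad T^J_j=\frac2\theta\,Q\,\{\theta-\rho(f_j)\}.$$

If $f_j\ge1$, then $T^J_j\ge Q\ge1$. If $f_j\le-1$, then $T^J_j<0$. If some $f_j\le-1$, then $\rho\ge0$ gives $\sum_jT^J_j\le(2/\theta)Q(1/4-1/2)\le-1$.

On expanding $Q$, the function $T^J_j$ becomes a sum of $2^{m+1}$ terms. Each term is a product of $D$ factors $1\pm2^{-i}f_l$, with a coefficient of size at most $2/\theta$. Each factor has norm at most $\sqrt2(1+B)\le3B$ for the kernel $(1+K)/2$. The tensor product of their weight vectors represents their product for $K_*$, with norm at most $(3B)^D$. Thus $\|T^J_j\|\le\Lambda$. ∎

### S.2. Proof of Theorem 1

*Step 1: the residuals become nearly orthogonal to the features.* Let $\mathcal G_j=\mathbb R\oplus\bigoplus_{J\ni j}\mathcal H_{K_*}$, where $|J|=m+1$. Define $\psi_j(x,v)\in\mathcal G_j$ to be

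- the unit vector of the summand $\mathbb R$, if $j\notin A(v)$;
- $\omega_j(v)K_*(x,\cdot)$ in the summand $J(v)$, if $j\in J(v)$;
- zero otherwise.

Then $\|\psi_j\|\le1$, and $\kappa_j$ is the inner product of these features. Put

$$G^i_j=\mathsf E_X\big[\{\eta_j(X)-v^i_j(X)\}\,\psi_j(X,v^i(X))\big],\qquad \Gamma_i^2=\sum_j\|G^i_j\|^2,$$

and $\Phi_i=\sum_j\mathsf E_X\{\eta_j(X)-v^i_j(X)\}^2$. Note that $\Phi_0\le1$.

The vector $Z_j=(\mathbb 1\{Y_i=j\}-u^i_j)\psi_j(X_i,u^i)$ has norm at most 1. Given the earlier observations, its mean is $G^{i-1}_j$. Before clipping, step $i$ adds $\lambda\langle Z_j,\psi_j(x,v^{i-1}(x))\rangle$ to $v_j^{i-1}(x)$. Clipping cannot increase the distance to $\eta_j(x)$, so

$$\Phi_i\le\Phi_{i-1}-2\lambda\sum_j\langle Z_j,G^{i-1}_j\rangle+k\lambda^2.$$

Taking expectations and summing over $i$ gives $\mathsf E\Gamma_I^2\le(1+kn\lambda^2)/(2\lambda n)=\sqrt{k/n}$. By Markov's inequality and the choice of $n$, with probability at least $1-\zeta$,

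$$\Gamma_I\le\frac{\delta^2}{k^{(m+1)/2}\Lambda}. \tag{4}$$

Assume (4), and write $v=v^I$.

*Step 2: long lists are rare.* Let $O=\{x:|A(v(x))|>m\}$. For almost every $x\in O$, with $J=J(v(x))$,

$$\sum_{j\in J}\omega_j(\eta_j-v_j)T^J_j=\sum_{j\in J}\omega_j(\eta_j-t_j)T^J_j-\delta\sum_{j\in J}T^J_j\ge\delta. \tag{5}$$

Indeed, each term of the first sum on the right is nonnegative by Assumption 1(a) and Lemma 1(i). The second sum is at most $-1$ by Assumption 1(b) and Lemma 1(ii).

Let $\mathbf T_j=(0,(T^J_j)_{J\ni j})\in\mathcal G_j$. Then

$$\sum_j\|\mathbf T_j\|^2\le(m+1)\binom{k}{m+1}\Lambda^2\le k^{m+1}\Lambda^2.$$

Integrating (5) over $O$, and using the Cauchy–Schwarz inequality and (4), we get

$$\delta\,\mathsf P(O)\le\sum_j\langle G^I_j,\mathbf T_j\rangle\le\delta^2.$$

Hence $\mathsf P(O)\le\delta$.

*Step 3: coverage.* The real coordinate of $G^I_j$ is $\mathsf E_X[(\eta_j-v_j)\mathbb 1\{j\notin A(v)\}]$, which is at most $\delta$ by (4). Since $v_j<t_j+\delta$ when $j\notin A(v)$,

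$$\mathsf P\big(Y=j,\ j\notin A(v(X))\big)\le t_j\,\mathsf P\big(j\notin A(v(X))\big)+2\delta.$$

Finally, $\widehat\phi\subseteq A(v)$, with equality outside $O$. Adding $\mathsf P(O)\le\delta$ proves (3). ∎

### S.3. Proofs of Theorem 2 and Remark 1

Let $\bar T^J$ be the average of the $T^J_j$ over $j\in J$. Almost surely $\bar T^J(X)<0$, so the functions $g^J_j=T^J_j-\bar T^J$ satisfy (1).

We use the standard Rademacher margin bound (Bartlett and Mendelson 2002), in the following form. With probability at least $1-\zeta/k$, every $g$ with $\|g\|\le2\Lambda$ that is at least 1 on the sample from class $j$ satisfies

$$\mathsf P_j(g\le0)\le\frac{4\Lambda}{\sqrt{n_j}}+\sqrt{\frac{\log(k/\zeta)}{2n_j}}.$$

Intersect these $k$ events, and sum over the $\binom{k-1}m$ sets $J$ containing $j$. This proves Theorem 2.

For Remark 1, only feasibility needs a new proof. Build $F$ and $\rho$ with $2B$ in place of $B$, and with $s=O(m)$ such that $9^{-s}\le\theta':=2^{-m-1}/(m+1)$. Put

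$$\rho_j=\prod_{i\in J\setminus\{j\}}\rho(f_j-f_i),\qquad Q=\prod_{\{i,j\}\subseteq J}\{F(f_j-f_i)^2+F(f_i-f_j)^2\}.$$

A label with the lowest score in $J$ has $\rho_j\ge2^{-m}$, so the average $\bar\rho$ is at least $2\theta'$. If $Y\in J$, then $f_Y\ge\min_{j\in J}f_j+1$, so $\rho_Y\le\theta'$. The functions $g^J_j=Q(\bar\rho-\rho_j)/\theta'$ therefore sum to zero and have $g^J_Y\ge1$. They are combinations of $2^{O(m^2)}$ products of $D=s\ell m(m+1)$ factors, with coefficients at most $1/\theta'$. Each factor has norm at most $5B$. The norm bound follows as in S.1. ∎

### S.4. Proof of Theorem 3

We first construct distributions of scores with equal moments, and then place them on a sphere. The weights in the first lemma imitate the lognormal law, the classical example of a law not determined by its moments.

**Lemma 2.** Let $k\ge3$, $r\ge1$ and $u=\min(k,r)$. There are probability measures $\mu_1,\dots,\mu_k$ on $\mathbb R^k$ with equal moments up to total degree $r$. Under $\mu_j$ we have $z_j\ge1$, at most two coordinates are positive, and $\|z\|_2\le2k(20u)^{2r}$.

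*Proof.* Put $h=20u$ and fix $j$. Let $a$ and $b$ range over the nonnegative integer vectors with coordinate sum at most $r$. Write $\|a\|_0$ for the number of nonzero coordinates.

Define a point $z^{(a)}$ as follows. If $a_i>0$, its $i$th coordinate has absolute value $kh^{2a_i}$. If $a_i=0$, that coordinate is 1 for $i=j$ and 0 otherwise. Coordinate $j$ is positive. The other nonzero coordinates are negative, with one exception: if $\sum_{i\ne j}a_i$ is odd, one coordinate $i\ne j$ with $a_i$ odd is made positive.

At most two coordinates are positive, and the monomial $z^a$ is positive at $z^{(a)}$. Also $\|z^{(a)}\|_1\le kh^{2r}+1$.

We give $z^{(a)}$ the mass $c_ak^{-\|a\|_0}h^{-\|a\|_2^2}$, and require the moment of order $b$ to be

$$M_b=k^{\|b\|_1-\|b\|_0}\,h^{\|b\|_2^2}.$$

These targets do not depend on $j$, and $M_0=1$. After dividing equation $b$ by $M_b$, we have a square system $Nc=\mathbf 1$ with $N_{bb}=1$. The entry $|N_{ba}|$ is the product over $i$ of the factors

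$$\begin{cases}1,&a_i=b_i=0,\\ k^{-1}h^{-a_i^2},&a_i>0=b_i,\\ h^{-(a_i-b_i)^2},&a_i,b_i>0,\\ \mathbb 1\{i=j\}\,k^{1-b_i}h^{-b_i^2},&a_i=0<b_i.\end{cases}$$

Summed over all $a_i\ge0$, the $i$th factor is at most $1+1/\{k(h-1)\}$ if $b_i=0$. It is at most $1+3/(h-1)$ if $b_i>0$, which happens for at most $u$ coordinates. Therefore

$$\sum_a|N_{ba}|\le\exp\Big(\frac{1+3u}{h-1}\Big)\le e^{4/19}<\frac43.$$

Thus $N$ differs from the identity by less than $1/3$ in the maximum row-sum norm. The Neumann series gives a solution with $\max_a|c_a-1|\le1/2$, so all the masses are positive. ∎

**Lemma 3.** Let $k\ge2$, $r\ge1$ and $\beta\in(0,1]$. There are probability measures $\mu_1,\dots,\mu_k$ on $\mathbb R^k$ with equal moments up to total degree $r$. Under $\mu_j$ we have $z_j\ge1$, the mean number of positive coordinates is at most $1+\beta$, and $\|z\|_2\le8kr^{5/2}/\beta$.

*Proof.* Put $H=4kr^2/\beta$, and let $g$ be a polynomial of degree at most $r$. The Markov brothers' inequality gives $|g'|\le(2r^2/H)\sup_{[0,H]}|g|$ on $[0,H]$. As $2r^2/H\le1/2$, it follows that $\sup_{[0,H]}|g|\le2\sup_{[1,H]}|g|$, and so

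$$|g(1)-g(0)|\le(\beta/k)\sup_{[1,H]}|g|.$$

By the Hahn–Banach and Riesz theorems, $g(1)-g(0)=\int g\,d\sigma$ for a signed measure $\sigma=\sigma_+-\sigma_-$ on $[1,H]$ of total variation at most $\beta/k$. Taking $g=1$ shows that $\sigma_+$ and $\sigma_-$ have equal mass.

Let $\nu$ and $\nu_+$ be the normalizations of $\delta_0+\sigma_+$ and $\delta_1+\sigma_-$, where $\delta_x$ is a unit point mass. They have equal moments up to degree $r$. The first is positive with probability $w\le\beta/k$.

For $I\subseteq\{1,\dots,k\}\setminus\{j\}$ with $|I|\le r$, let a random set $S$ equal $I$ with probability

$$w^{|I|}\sum_{i=0}^{r-|I|}\binom{k-1-|I|}{i}(-w)^i.$$

These numbers are nonnegative, because the terms alternate and decrease in size. Inclusion–exclusion gives $\mathsf P(S\supseteq I)=w^{|I|}$ for every such $I$. The case $I=\emptyset$ shows that they sum to one.

Under $\mu_j$, draw $z_j$ from $\nu_+$. Independently draw $S$, and draw the coordinates in $S$ independently from $\nu$ conditioned to be positive. Set the rest to zero. A monomial of degree at most $r$ involves at most $r$ coordinates, so it has the same mean as under $\nu^{\otimes k}$. The mean number of positive coordinates is $1+(k-1)w$, and $\|z\|_2\le H\sqrt{r+1}$. ∎

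**Lemma 4.** Let $r\ge2$ be even. Suppose that $\mu_1,\dots,\mu_k$ are supported on $\|z\|_2\le M$ and have equal moments up to degree $r$. For $R\ge M$, put $p=k+\lceil rR^2/M^2\rceil$. Let $\mathsf P_j$ be the law of

$$X=\Big(z/R,\ \sqrt{1-\|z\|_2^2/R^2}\;\xi\Big),$$

where $z\sim\mu_j$ and $\xi$ is an independent uniform unit vector in $\mathbb R^{p-k}$. These classes are $\Delta$-indistinguishable with $\Delta^2=4k(3M/R)^r$.

*Proof.* The kernel $\mathsf E_UK'(Ux,Ux')$ is continuous and rotation invariant. By Schoenberg (1942), it equals $\sum_{l\ge0}a_lG_l(\langle x,x'\rangle)$ with $a_l\ge0$. Here $G_l$ is the Gegenbauer polynomial of degree $l$ for the sphere, normalized by $G_l(1)=1$. Hence $\sum_la_l\le1$. The $j$th term in Definition 1 is

$$\sum_la_l\iint G_l(\langle x,x'\rangle)\,d(\mathsf P_j-\mathsf P_1)(x)\,d(\mathsf P_j-\mathsf P_1)(x'). \tag{6}$$

Averaging a polynomial of degree $l$ in $X$ over $\xi$ gives a polynomial of degree at most $l$ in $z$, because odd powers of the square root vanish. So the terms with $l\le r$ are zero.

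For $l>r$, use Laplace's formula $G_l(t)=\mathsf E(t+\mathrm i\sqrt{1-t^2}\,W)^l$, where $W$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The modulus of the base is at most $\min(1,|t|+|W|)$. Thus $|G_l(t)|\le\mathsf E(|t|+|W|)^r$.

For independent $X$ and $X'$ from any two classes, $|\langle X,X'\rangle|\le M^2/R^2+|\langle\xi,\xi'\rangle|$. A coordinate of a uniform unit vector in $\mathbb R^d$ has $L^r$ norm at most $\sqrt{r/d}$. So both $W$ and $\langle\xi,\xi'\rangle$ have $L^r$ norm at most $M/R$. Minkowski's inequality gives $\mathsf E|G_l(\langle X,X'\rangle)|\le(3M/R)^r$. Expanding the product of measures bounds (6) by $4(3M/R)^r$. Sum over $j$. ∎

*Proof of Theorem 3.* Apply Lemma 4 with $R=B/3$ and $f_j(x)=2Rx_j-1=2z_j-1$. These scores have norm at most $B$. They satisfy $f_Y\ge1$, and $f_j>-1$ exactly when $z_j>0$. We have $\Delta^2=4k(9M/B)^r$. In each case, take the largest even $r$ below the stated value.

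(i) Use Lemma 2 with $r\le\log B/\{8\log(20k)\}$. Then $M\le2kB^{1/4}$, so $9M/B\le B^{-1/2}$ for large $B$.

(ii) Use Lemma 2 with $r\le\gamma\log B/(8\log\log B)$. For large $B$ we have $20r\le\log B$. Then $M\le2B^{1-3\gamma/4}$, so $9M/B\le B^{-\gamma/2}$.

(iii) Use Lemma 3 with $r\le B^{0.35\gamma}$ and $\beta=B^{-\gamma/10}$. Then $M\le8B^{1-\gamma/40}$, so $9M/B\le1/e$.

The stated bounds on $\Delta$ and $p$ follow for large $B$. ∎

### S.5. Proof of Corollary 1

(a) Choose $U$ for which the sum in Definition 1 is at most $\Delta^2$. Put $\boldsymbol c=\mathsf E^U_1\boldsymbol g$. The reproducing property gives $\|\mathsf E^U_j\boldsymbol g-\boldsymbol c\|_2\le V\Delta$. Hence $L(\boldsymbol c)\le L(\mathsf E^U_j\boldsymbol g)+V\Delta$, and Jensen's inequality finishes the proof.

(b) For continuous $|\varphi|\le1$, the kernel $\varphi(x)\varphi(x')$ gives

$$\mathsf E_U\sum_j(\mathsf E^U_j\varphi-\mathsf E^U_1\varphi)^2\le\Delta^2.$$

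This extends to measurable $\varphi$ by approximation in $L^2$, since each class becomes uniform when averaged over $U$. So a fixed function has a contrast larger than $\tau$ in absolute value with probability at most $\Delta^2/\tau^2$.

Fix the algorithm's random choices and answer every query by zero. This determines $q$ queries and $k$ output indicators, independently of $U$. Outside an event of probability $(q+k)\Delta^2/\tau^2$, all their contrasts are at most $\tau$ in absolute value. The zero answers are then valid. Moreover, each $\widehat C_j$ has probability at least $1-\alpha_j-2\tau$ under every class. Sum over $j$. ∎

### S.6. Proof of Theorem 4

We embed a parity, as is standard for statistical query bounds (Blum et al. 1994; Klivans and Sherstov 2007). Let $p=\lfloor B/(5m)\rfloor$, let $X$ be uniform on $\{\pm1\}^p$, and number the labels $0,\dots,m$. For a set $S$ of $m$ coordinates, let $N_S$ count those equal to $-1$. Draw $Y$ uniformly from the labels whose parity differs from that of $N_S$.

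The score $f_j=2(N_S-j)^2-1$ equals $-1$ for $j=N_S$, and is at least 1 otherwise. The affine function $N_S-j$ has norm at most $\sqrt{2mp}$ for the kernel $(1+\langle x,x'\rangle/p)/2$. So $f_j$ has norm at most $4mp+1\le B$ for the square of this kernel, and Assumption 1 holds.

We have $\eta_j=\pi_j\{1-(-1)^j\chi_S\}$, where $\chi_S(x)=\prod_{i\in S}x_i$. The priors satisfy $\pi_j\ge1/(m+2)$ and do not depend on $S$. Compare this with the null distribution, under which $Y\sim\pi$ is independent of $X$. The two means of a query $\varphi$ differ, up to sign, by the Fourier coefficient at $S$ of $\sum_j\pi_j(-1)^j\varphi(\cdot,j)$. That function is bounded by 1. By Parseval's identity, the difference exceeds $\tau$ for at most $\tau^{-2}$ sets $S$.

Fix the algorithm's random choices and answer according to the null distribution. Count $\mathbb 1\{y\notin\widehat\phi(x)\}$ as one more query. If $\mathsf E|\widehat\phi(X)|\le m$, its null mean is at least $1/(m+2)$. For all but $(q+1)\tau^{-2}$ sets $S$, the answers are valid and the true noncoverage is at least $1/(m+2)-\tau$. Finally,

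$$\binom pm\ge\Big(\frac{B}{10m^2}\Big)^m\ge B^{m/2}.\qquad∎$$
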